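# POLYNOMIAL DYNAMIC PROGRAMMING FOR BUDGETED ROBUST PROBLEMS WITH MONOTONE OR WELL-SCALED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust lot-sizing, scheduling and routing lead to an adversarial problem that maximizes a sum of convex piecewise linear functions of cumulative deviations over the budgeted uncertainty polytope. Agra, Costa Santos, Nace and Poss solved it in pseudo-polynomial time and conjectured that it is NP-hard. We show that a pruned version of their dynamic program is exact and runs in polynomial time, however large the numbers are, under any one of four conditions:

- the functions are all nondecreasing, or all nonincreasing;
- the deviations are nondecreasing over time;
- the ratios between deviations, and those between slope increments, are polynomially bounded;
- the distinct deviations are polynomially separated from each other and from zero, relative to the largest.

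In particular, the worst-case weighted tardiness of a route with hard release times is computable in polynomial time for any integer budget. We do not obtain a polynomial bound for all instances.

**Key words.** Robust optimization, Budgeted uncertainty, Dynamic programming, Lot-sizing, Time windows.

## 1. Introduction

Robust optimization asks for decisions that remain feasible for every parameter vector in an uncertainty set. When a constraint is convex, but not linear, in these parameters, exact methods usually alternate between a master problem and an adversarial problem that searches for the worst scenario. The complexity of the adversarial problem is then a central question.

We study the adversarial problem introduced in [1] for the budgeted polytope of Bertsimas and Sim [3]. Given deviations $\hat\xi_1,\dots,\hat\xi_n>0$, a budget $\Gamma$ and convex piecewise linear functions $f_i:\mathbb R\to\mathbb R$, it reads

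$$
(\mathbf{AP})\qquad \max\Big\{\sum_{i=1}^n f_i\Big(\sum_{t\le i}\hat\xi_t\eta_t\Big)\;:\;\|\eta\|_\infty\le 1,\ \|\eta\|_1\le\Gamma\Big\}.
$$

The nominal values and the current decision are absorbed in the functions $f_i$. In [1], each $f_i$ has two pieces and the deviations are integer. Its main result [1, Lemma 3.2] is a dynamic programming algorithm (DPA) using $O(n\Gamma\bar\phi)$ operations, where $\bar\phi$ is the sum of the $\Gamma$ largest deviations. This bound is exponential in the encoding length. The same paper derives an FPTAS under an assumption on the cost coefficients, and conjectures that (**AP**) is NP-hard.

### 1.1. Contributions and literature review

We prove that the factor $\bar\phi$ can be replaced by a polynomial in the input size when the functions are monotone in a common direction, or when the deviations are nondecreasing. For all other instances, it can be replaced by a polynomial in $n$ and in ratios that ignore the magnitude and precision of the data. One algorithm achieves all these bounds, and it also meets the bound of [1]. Theorem 2.1 gives the details.

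For the deadline and time-window applications of [1], this turns pseudo-polynomial separation into polynomial separation, with no condition on the deviations or on the nonnegative penalties. For lot-sizing, we need one of the conditions of Theorem 2.1. Hence we fall short of deciding whether (**AP**) is polynomial in general. Our exponents are large, and we report no experiments.

Bienstock and Özbay [4] address robust inventory problems by dynamic programming over stock levels. The box case $\Gamma=n$ is polynomial [8]. Tractable approximations for budgeted sets are given in [2, 10]. Guillaume, Kasperski and Zieliński [6] obtain polynomial algorithms for a different model, in which a discrete budget applies to the cumulative demands themselves. The closest work is that of Malheiros, Pessoa, Poss and Subramanian [9]. They give polynomial DPAs for the worst-case total violation of due dates and the worst-case number of tardy jobs, as far as we know for unit penalties.

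Storing only an envelope is a standard device of parametric optimization [7], and piecewise linear value functions appear in [4]. The multiplier of Section 4.3 is the usual dual variable of the budget [3]. The reductions of Section 5 follow [1]. Our contribution is the analysis of the number of states.

### 1.2. Structure of the paper

Section 2 states the main result. Section 3 describes the DPA, and Section 4 counts its states. Section 5 treats fractional budgets, the robust problem and time windows.

## 2. The framework

### 2.1. Complexity of the adversarial problem

All data are rational, each $f_i$ is given by its pieces, and $L$ is the encoding length. Until Section 5, $\Gamma$ is an integer with $1\le\Gamma\le n$.

Let $b$ be the smallest increase of slope at a breakpoint of any $f_i$. We define

$$
\kappa=\max_i\frac{\text{largest slope of }f_i-\text{smallest slope of }f_i}{b},\qquad
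\rho=\max_{s\le t}\frac{\hat\xi_t}{\hat\xi_s},
$$

with $\kappa=1$ if all the functions are affine. Finally, $\sigma$ is $\max_t\hat\xi_t$ divided by the smallest distance between two distinct elements of $\{0,\hat\xi_1,\dots,\hat\xi_n\}$.

An *operation* is an arithmetic operation, a comparison, or an evaluation of one $f_i$. All numbers involved have $O(L)$ bits.

**THEOREM 2.1.** *The DPA of Section 3 solves* (**AP**) *exactly. Its number of operations is*

1. *$O(n^6\Gamma^9L)$ if the $f_i$ are all nondecreasing or all nonincreasing;*
2. *$O(n^6\Gamma^9L)$ if $\hat\xi_1\le\dots\le\hat\xi_n$;*
3. *$O(n^6\Gamma^6\rho^2\kappa^2)$ for every instance;*
4. *$O(n^3\Gamma^4\sigma^2)$ for every instance;*
5. *$O(n\Gamma\bar\phi)$ if the deviations are integer.*

### 2.2. Illustration: robust lot-sizing

For a fixed production plan, $f_i(\phi)=\max\{s_i(\phi-\tau_i),\,p_i(\tau_i-\phi)\}$. Here $s_i,p_i>0$ are the shortage and holding costs and $\tau_i$ is the nominal stock. Thus $\kappa=\max_i(s_i+p_i)/\min_i(s_i+p_i)$.

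Part 2 covers forecast errors that grow along the horizon, with arbitrary costs. Part 3 covers instances whose deviations lie within a polynomial factor of each other, and whose sums $s_i+p_i$ do too. For example, the deviations $2^n+2^t$, $t=1,\dots,n$, in any order, have $\rho\le2$ although $\bar\phi>2^n$.

### 2.3. Binary formulation

By convexity, (**AP**) has an optimal solution in $\{-1,0,1\}^n$. Replace period $i$ by two periods. The first has deviation $+\hat\xi_i$ and cost zero, and the second has deviation $-\hat\xi_i$ and cost $f_i$. Choosing both only wastes budget. After renaming, we obtain the equivalent problem

$$
\max\Big\{\sum_{i=1}^n f_i(\phi_i(x)):x\in\{0,1\}^n,\ |x|\le\Gamma\Big\},\qquad \phi_i(x)=\sum_{t\le i}d_tx_t,
$$

where $d_t\ne0$ and the *weight* $|x|$ is the number of ones. The value of $n$ has doubled, and $\rho=\max_{s\le t}|d_t|/|d_s|$.

If all $f_i$ are nondecreasing, downward deviations are useless, and we simply take $d_t=\hat\xi_t$. We call this **case (M)**. Nonincreasing functions reduce to it by changing the sign of $\eta$. We set $\Omega=(0,\infty)$ in case (M) and $\Omega=\mathbb R$ otherwise. The remaining instances of part 2 satisfy $|d_1|\le\dots\le|d_n|$, which we call **case (D)**.

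## 3. A dynamic programming algorithm

### 3.1. Exact algorithm

For $x\in\{0,1\}^j$, let $\phi(x)=\phi_j(x)$ and $F(x)=\sum_{i\le j}f_i(\phi_i(x))$. The *line* of $x$ is $\lambda\mapsto F(x)+\lambda\phi(x)$. Let $U_{j,\gamma}$ be the upper envelope, over $\Omega$, of the lines of all vectors of length $j$ and weight $\gamma$.

Let $I(x)\subseteq\Omega$ be the interval on which the line of $x$ attains its envelope, and $I^\circ(x)$ its interior. We call $x$ *extreme* if $I^\circ(x)\neq\emptyset$.

Let $g_i(x)$ be the right derivative of $f_i$ at $\phi_i(x)$, and put

$$
\Lambda_t(x)=\sum_{i=t}^j g_i(x),\qquad \pi_t(x,\lambda)=d_t\big(\lambda+\Lambda_t(x)\big).
$$

For any $z$ of the same length as $x$,

$$
F(z)+\lambda\phi(z)-F(x)-\lambda\phi(x)=\sum_t\pi_t(x,\lambda)(z_t-x_t)+\sum_iR_i(x,z), \tag{3.1}
$$

where $R_i(x,z)=f_i(\phi_i(z))-f_i(\phi_i(x))-g_i(x)(\phi_i(z)-\phi_i(x))\ge0$. Exchanging two coordinates gives

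$$
\lambda\in I(x),\ x_s=1,\ x_t=0\quad\Longrightarrow\quad \pi_t(x,\lambda)\le\pi_s(x,\lambda). \tag{3.2}
$$

**LEMMA 3.1.** *Let $p$ be the prefix of $x$ of length $t-1$. Then $I(x)+\Lambda_t(x)\subseteq I(p)$. In particular, prefixes of extreme vectors are extreme.*

*Proof.* Let $\lambda\in I(x)$ and $\mu=\lambda+\Lambda_t(x)$. We have $\mu\in\Omega$, because $\Lambda_t(x)\geq0$ in case (M). Replace $p$ in $x$ by a vector $q$ of the same length and weight. By convexity, $F+\lambda\phi$ increases by at least $F(q)-F(p)+\mu(\phi(q)-\phi(p))$. This quantity is therefore nonpositive. □

The DPA computes lists $H_{j,\gamma}$ for $0\le\gamma\le\min\{j,\Gamma\}$, starting from the list $H_{0,0}$ that contains the empty vector. The candidates for $H_{j,\gamma}$ are

$$
(x,0)\ \text{ for }x\in H_{j-1,\gamma},\qquad (x,1)\ \text{ for }x\in H_{j-1,\gamma-1}.
$$

We keep one candidate for each piece of the upper envelope of their lines over $\Omega$. If two candidates have the same line, we keep the one ending in 0. The output is a vector of the lists $H_{n,\gamma}$ that maximizes $F$.

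The stored vectors form a binary tree under the prefix relation. A *fork* is a stored vector with two stored children. Let $\bar S$ be the largest number of forks in one list.

**LEMMA 3.2.** *The list $H_{j,\gamma}$ contains exactly one vector for each piece of $U_{j,\gamma}$. If a vector ending in 0 defines that piece, the stored vector ends in 0. The DPA is exact and uses $O(n^2\Gamma(1+\bar S))$ operations.*

*Proof.* Let $(p,e)$ be extreme. By Lemma 3.1 and induction, some stored $q$ has the same length, weight and line as $p$. The candidate $(q,e)$ then has the same line as $(p,e)$. This proves the first two claims. Exactness follows by letting $\lambda$ tend to $0$.

We store $\phi$, $F$ and a parent pointer for each vector, and keep the lists sorted by $\phi$. Merging two lists and scanning for the envelope takes linear time. A level of the tree has at most $1+n\Gamma\bar S$ nodes, which gives the bound. □

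The vectors of one list have distinct values of $\phi$. For integer deviations these lie in $[-\bar\phi,\bar\phi]$, which proves part 5 of Theorem 2.1.

### 3.2. Forks

It remains to bound $\bar S$. From now on, we fix $j<n$ and $\gamma<\Gamma$, and let $S$ be the set of forks in $H_{j,\gamma}$. We write $x<y$ when $\phi(x)<\phi(y)$. In that case, every point of $I^\circ(x)$ is smaller than every point of $I^\circ(y)$.

For a fork, period $j+1$ acts as a spare deviation that can be traded against any earlier one. To express this, put $d=d_{j+1}$, $\alpha_t=d_t-d$, and, for vectors of length $j$,

$$
G_\lambda(z)=F(z)+\lambda\sum_{t\le j}\alpha_tz_t,\qquad
m_t(x,\lambda)=\pi_t(x,\lambda)-d\lambda=d_t\Lambda_t(x)+\lambda\alpha_t .
$$

Identity (3.1) becomes

$$
G_\lambda(z)-G_\lambda(x)=\sum_tm_t(x,\lambda)(z_t-x_t)+\sum_iR_i(x,z). \tag{3.3}
$$

This difference is nonpositive when $|z|=\gamma$ and $\lambda\in I(x)$.

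**LEMMA 3.3.** *Every $x\in S$ has two numbers $\lambda^+(x),\lambda^-(x)\in I^\circ(x)$, of $O(L)$ bits, such that*

$$
G_{\lambda^+(x)}(z)<G_{\lambda^+(x)}(x)\ \text{ if }|z|=\gamma+1,\qquad
G_{\lambda^-(x)}(z)\le G_{\lambda^-(x)}(x)\ \text{ if }|z|=\gamma-1 .
$$

*Proof.* Take $\mu\in I^\circ((x,1))$ and set $\lambda^+=\mu+g_{j+1}((x,1))$. By Lemma 3.1, $\lambda^+\in I^\circ(x)$. If $|z|=\gamma+1$, then $(z,0)$ and $(x,1)$ have the same weight. Convexity of $f_{j+1}$ gives

$$
0\ \ge\ F((z,0))+\mu\phi((z,0))-F((x,1))-\mu\phi((x,1))\ \ge\ G_{\lambda^+}(z)-G_{\lambda^+}(x).
$$

If the last term were zero, $(z,0)$ would attain the envelope at $\mu$. It would then have the same line as the stored vector $(x,1)$, contrary to Lemma 3.2.

The weak inequality for $\lambda^-$ follows in the same way from $(x,0)$ and $(z,1)$. Each finite endpoint of an interval $I(\cdot)$ is $0$ or the intersection of two lines, so $\mu$ can be chosen with $O(L)$ bits. □

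Flipping one coordinate in (3.3) yields

$$
x_t=0\ \Rightarrow\ m_t(x,\lambda^+(x))<0,\qquad x_t=1\ \Rightarrow\ m_t(x,\lambda^-(x))\ge0. \tag{3.4}
$$

Suppose that $x<y$ in $S$ and $e=y_t-x_t\ne0$. Put $(\lambda,\mu)=(\lambda^+(x),\lambda^-(y))$ if $e=1$, and $(\lambda,\mu)=(\lambda^-(x),\lambda^+(y))$ if $e=-1$. Then $\lambda<\mu$, and (3.4) gives

$$
e\,d_t\big(\Lambda_t(y)-\Lambda_t(x)\big)+(\mu-\lambda)\,e\,\alpha_t>0. \tag{3.5}
$$

## 4. Number of states

### 4.1. Separated deviations

Write $|x|_{>s}=\sum_{t>s}x_t$ and $\psi_s(x)=\sum_{t>s}\alpha_tx_t$. The next lemma shows that a coordinate can move against the sign of $\alpha_s$ only if the rest of the vector changes substantially.

**LEMMA 4.1.** *Let $x<y$ in $S$, with $e=y_s-x_s\neq0$, $|x|_{>s}=|y|_{>s}$ and $|\phi_s(y)-\phi_s(x)|<|d_s|$. If $e\alpha_s\le0$, then $\psi_s(y)-\psi_s(x)>|\alpha_s|$.*

*Proof.* Take $\lambda<\mu$ as in (3.5) for period $s$. Put $\Delta=\Lambda_s(y)-\Lambda_s(x)$ and $D=\psi_s(y)-\psi_s(x)$. By (3.5), $ed_s\Delta>0$. Let

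$$
z=(x_1,\dots,x_{s-1},y_s,\dots,y_j),\qquad z'=(y_1,\dots,y_{s-1},x_s,\dots,x_j).
$$

Their weights are $\gamma+e$ and $\gamma-e$. By Lemma 3.3, $G_\lambda(z)\le G_\lambda(x)$ and $G_\mu(z')\le G_\mu(y)$.

Let $v=\phi_{s-1}(y)-\phi_{s-1}(x)$. For $i\ge s$, we have $\phi_i(z)=\phi_i(y)-v$ and $\phi_i(z')=\phi_i(x)+v$. Convexity gives $F(z)+F(z')-F(x)-F(y)\ge-v\Delta$. Adding the two inequalities on $G$, we obtain

$$
(\mu-\lambda)(D+e\alpha_s)\ge-v\Delta .
$$

Now $-v=ed_s-(\phi_s(y)-\phi_s(x))$ is a positive multiple of $ed_s$. Hence $-v\Delta>0$, and $D>-e\alpha_s=|\alpha_s|$. □

A *step* of a subset $T\subseteq S$ is a pair $x<y$ of consecutive elements of $T$. Its *pivot* is the last period $s$ with $x_s\ne y_s$, so that $\phi(y)-\phi(x)=\phi_s(y)-\phi_s(x)$. The step is *short* if this difference is less than $|d_s|/3$, and *long* otherwise.

**LEMMA 4.2.** *The pivot $s$ of a short step satisfies $\alpha_s\ne0$. Distinct short steps $(x,y)$ of $T$ with pivot $s$ have distinct labels*

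$$
\Big(|x|_{>s},\ \big\lfloor 3\phi_s(x)/|d_s|\big\rfloor,\ \big\lfloor\psi_s(x)/|\alpha_s|\big\rfloor\Big).
$$

*Proof.* Since $\psi_s(y)=\psi_s(x)$, Lemma 4.1 forces $(y_s-x_s)\alpha_s>0$.

Suppose that two such steps $x<y\le x'<y'$ have the same label. Then $(x'_s-y_s)\alpha_s<0$, so $y<x'$. Moreover, $|y|_{>s}=|x'|_{>s}$, $|\phi_s(x')-\phi_s(y)|<2|d_s|/3$ and $\psi_s(x')-\psi_s(y)<|\alpha_s|$. This contradicts Lemma 4.1 for the pair $y<x'$. □

**LEMMA 4.3.** *We have $|S|=O(n\Gamma^3\sigma^2)$.*

*Proof.* Let $a=\max_t|d_t|$. Each $|d_s|$ and each nonzero $|\alpha_s|$ is at least $a/\sigma$. Also $|\phi_s|\le\Gamma a$ and $|\psi_s|\le2\Gamma a$. Hence $S$ has at most $6\Gamma\sigma$ long steps, and each pivot has $O(\Gamma^3\sigma^2)$ possible labels. □

Together with Lemma 3.2, this proves part 4 of Theorem 2.1.

### 4.2. Bounded ratios

We now allow deviations that are arbitrarily close to each other. The idea is that a little information about a fork determines all its slopes $g_i(x)$.

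**LEMMA 4.4.** *We have $|S|=O(n^4\Gamma^5\rho^2\kappa^2)$.*

*Proof.* First consider forks that share the vector $(g_1,\dots,g_j)$. By (3.5), along them each coordinate $t$ can change only in the direction of the sign of $\alpha_t$. So there are at most $n+1$ of them. This settles the case of affine functions, and we assume that some $f_i$ has a breakpoint.

*Windows.* Put $\varepsilon=b/(22\Gamma^2\rho)$ and $\ell_t(\lambda)=-\lambda\alpha_t/d_t$, so that

$$
m_t(x,\lambda)=d_t\big(\Lambda_t(x)-\ell_t(\lambda)\big).
$$

The values $\Lambda_t(x)$ lie in an interval $K_t$ of length at most $n\kappa b$. For each $t$ with $\alpha_t\ne0$, mark every $\lambda$ for which $\ell_t(\lambda)$ is a multiple of $\varepsilon$ at distance at most $\varepsilon$ from $K_t$.

The $O(n^2\Gamma^2\rho\kappa)$ marks divide $\mathbb R$ into closed intervals, called windows. On a window, each $\ell_t$ either avoids $K_t$ or varies by at most $\varepsilon$. Each mark lies in $I^\circ(x)$ for at most one fork, and we set these forks aside. For every other fork, $I^\circ(x)$ is contained in a window $J$.

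*Classes.* For such a fork, put

$$
q=\varepsilon\lfloor\Lambda_1(x)/\varepsilon\rfloor,\qquad \tilde\Lambda_t(x)=q-\sum_{i<t}g_i(x).
$$

Then $0\le\Lambda_t(x)-\tilde\Lambda_t(x)<\varepsilon$. Call period $t$ *loose* for $x$ if $|\tilde\Lambda_t(x)-\ell_t(\lambda)|\le2\varepsilon$ for all $\lambda\in J$. A loose period satisfies

$$
|m_t(x,\lambda)|\le3\varepsilon|d_t|\qquad\text{for all }\lambda\in J. \tag{4.1}
$$

Let $\nu(x)$ be the number of loose periods with $x_t=1$. The *class* of $x$ is $(J,q,\nu(x))$. There are $O(n^3\Gamma^5\rho^2\kappa^2)$ classes. It therefore suffices to prove that two forks $x,y$ of one class have the same slopes.

Suppose not, and let $i$ be the first period with $g_i(x)\ne g_i(y)$. Then $f_i$ has a breakpoint $\tau$ with

$$
\min\{\phi_i(x),\phi_i(y)\}<\tau\le\max\{\phi_i(x),\phi_i(y)\}.
$$

The set $W=\{t\le i:x_t\ne y_t\}$ is nonempty and has at most $2\Gamma$ elements. Let $s=\min W$.

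*The periods of $W$ are loose.* For $t\le i$ we have $\tilde\Lambda_t(x)=\tilde\Lambda_t(y)$, so $t$ is loose for both vectors or for neither. Let $t\in W$. By (3.4), there are $\lambda,\mu\in J$ such that one of $\Lambda_t(x)-\ell_t(\lambda)$ and $\Lambda_t(y)-\ell_t(\mu)$ is nonnegative and the other is nonpositive. By continuity, $\ell_t$ takes on $J$ a value between $\Lambda_t(x)$ and $\Lambda_t(y)$. That value lies in $K_t$ and is within $\varepsilon$ of $\tilde\Lambda_t(x)$. Hence $\ell_t$ varies by at most $\varepsilon$ on $J$, and $t$ is loose.

*The number $\phi_i(y)$ is close to $\tau$.* Name the two forks so that $k=\sum_{t\le i}(y_t-x_t)\ge0$. Since $\nu(x)=\nu(y)$, the vector $x$ has at least $k$ loose periods $t>i$ with $x_t=1$. Obtain $z$ from $x$ by flipping $W$ and $k$ of these periods.

Then $|z|=\gamma$ and $\phi_i(z)=\phi_i(y)$, so $R_i(x,z)\ge b|\phi_i(y)-\tau|$. We flipped at most $3\Gamma$ periods. All of them are loose for $x$ and satisfy $|d_t|\le\rho|d_s|$. By (3.3) and (4.1), taken at any $\lambda\in I^\circ(x)$,

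$$
b\,|\phi_i(y)-\tau|\le9\Gamma\varepsilon\rho\,|d_s|. \tag{4.2}
$$

*The number $\phi_i(y)$ is far from $\tau$.* Flipping all of $W$ in $y$ moves $\phi_i$ to $\phi_i(x)$. The flips in that direction have larger total size than the opposite ones. So one of them, say $t$, has $|d_t|\ge|d_s|/(2\Gamma)$.

Let $z'$ be $y$ with only $t$ flipped. Then $R_i(y,z')\ge b(|d_t|-|\phi_i(y)-\tau|)$. Lemma 3.3, (3.3) and (4.1) give

$$
b\big(|d_t|-|\phi_i(y)-\tau|\big)\le3\varepsilon|d_t|.
$$

Adding (4.2), we obtain $b\le3\varepsilon+18\Gamma^2\rho\varepsilon\le21\Gamma^2\rho\varepsilon$. This contradicts the choice of $\varepsilon$. □

Together with Lemma 3.2, this proves part 3 of Theorem 2.1.

### 4.3. Monotone data

Here the deviations may have very different magnitudes, and Lemma 4.2 no longer suffices. We complement it with a multiplier for the budget.

For a stored vector $p$, call $(\lambda,\theta)$ *valid* if $\lambda\in I(p)$ and

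$$
\pi_t(p,\lambda)\ge\theta\ \text{ when }p_t=1,\qquad \pi_t(p,\lambda)\le\theta\ \text{ when }p_t=0 .
$$

The valid pairs form a convex set. Its projection $\Theta(p)$ on $\theta$ is therefore an interval. By (3.2), every $\lambda\in I(p)$ belongs to a valid pair.

**LEMMA 4.5.** *For every $\theta$ and $i$, at most $2n\Gamma+1$ stored vectors $p$ of length $i$ have $\theta\in\Theta(p)$.*

*Proof.* By Lemma 3.1, the stored vectors with $\theta\in\Theta(p)$ form a subtree. Suppose that $p$, of length $t-1$, has both children in this subtree. Their conditions at period $t$, together with Lemma 3.1, give $\mu,\mu'\in I(p)$ with $d_t\mu\le\theta\le d_t\mu'$. Hence $\theta/d_t\in I(p)$.

At most two vectors of each list have this property. The subtree thus has at most $2n\Gamma$ nodes with two children. □

**LEMMA 4.6.** *In cases (M) and (D), $|S|=O(n^4\Gamma^8L)$.*

*Proof.* We may assume that $d>0$. Indeed, in case (D), replacing every $d_t$ by $-d_t$ and every $f_i(\phi)$ by $f_i(-\phi)$ leaves the stored vectors unchanged. Call a period $t\le j$ *small* if $|d_t|\le d/2$, and *large* otherwise.

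In case (M), the numbers $\Lambda_t(x)$ are nonnegative and nonincreasing in $t$, and $\lambda>0$. With (3.2) and (3.4), this gives, for $x\in S$ and $\lambda\in I(x)$,

$$
t<s,\ d_t>d_s\ \Longrightarrow\ \pi_t(x,\lambda)>\pi_s(x,\lambda)\ \text{ and }\ x_t\ge x_s;
\qquad d_t\ge d\ \Longrightarrow\ x_t=1. \tag{4.3}
$$

Let $c_s=\sum_{t<s,\,d_t>d_s}d_t$ in case (M), and $c_s=0$ in case (D). In both cases,

$$
x\in S,\ x_s=1\ \Longrightarrow\ |\phi_s(x)-c_s|\le\Gamma|d_s|. \tag{4.4}
$$

In case (D), let $T=S$ and let $i$ be the last small period. In case (M), partition $S$ according to the last small period $i$ with $x_i=1$, and let $T$ be one part. In either case, $i=0$ if there is no such period. There are at most $n+1$ parts, so it suffices to prove that $|T|=O(n^3\Gamma^8L)$.

*Step 1: $T$ has $O(n\Gamma^4)$ steps with a large pivot.* A long step with a large pivot increases $\phi$ by at least $d/6$. The values of $\phi$ on $S$ span at most $2\Gamma d$, by the order of the deviations in case (D) and by (4.3) in case (M). So there are at most $12\Gamma$ such steps.

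For short steps with pivot $s$, we count the labels of Lemma 4.2. The first entry has $O(\Gamma)$ values. So does the second, by (4.4), because one vector of the step has a one at $s$. The third has $O(\Gamma^2)$ values, for the following reasons.

- In case (M), one vector of the step has a zero at $s$. By (4.3), $d_s<d$, and the common suffix has zeros where $d_t<d_s$ and ones where $d_t\ge d$. All its other periods have $|\alpha_t|\le|\alpha_s|$. Thus $\psi_s$ is within $\Gamma|\alpha_s|$ of a constant.
- In case (D), each $\alpha_t$ with $s<t\le j$ is within $d-|d_t|\le|\alpha_s|$ of $0$ or of $-2d$. Thus $\psi_s$ is within $\Gamma|\alpha_s|$ of one of $0,-2d,\dots,-2\Gamma d$.

Cut $T$ at every step with a large pivot, and let $\mathcal R$ be one of the resulting runs. We must show that $|\mathcal R|=O(n^2\Gamma^4L)$, and we assume that $|\mathcal R|\ge2$.

Every step of $\mathcal R$ has a small pivot, which is at most $i$. So the vectors of $\mathcal R$ agree after period $i$. They also agree on the large periods before $i$: there are none in case (D), and (4.3) makes them all equal to one in case (M). Their prefixes $p(x)$ of length $i$ are distinct stored vectors with a common positive weight.

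*Step 2: intervals with bounded overlap.* For $x\in\mathcal R$, let

$$
\theta(x)=\min\{\pi_t(x,\lambda^-(x)):t\le i,\ x_t=1\}.
$$

The minimum is attained at a small period $s(x)$. In case (M), this follows by comparing the large periods with $i$ in (4.3). Put

$$
A(x)=[\,d\lambda^-(x),\ \theta(x)\,].
$$

Its length is $w(x)=m_{s(x)}(x,\lambda^-(x))$, which is nonnegative by (3.4).

By Lemma 3.1 and (3.2), the interval $\Theta(p(x))$ contains $\theta(x)$. It also contains a number at most $d\lambda^+(x)$, because $\pi_t(x,\lambda^+(x))<d\lambda^+(x)$ whenever $x_t=0$.

Suppose that $\theta$ lies in $A(x^1),\dots,A(x^k)$, where $x^1<\dots<x^k$. For $l<k$,

$$
d\lambda^+(x^l)<d\lambda^-(x^k)\le\theta\le\theta(x^l),
$$

so $\theta\in\Theta(p(x^l))$. By Lemma 4.5, no point lies in more than $2n\Gamma+2$ of the intervals $A(x)$.

*Step 3: an exchange inequality.* Group the vectors of $\mathcal R$ according to $s=s(x)$ and

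$$
\Big(|x|_{>s},\ \big\lfloor4\phi_s(x)/|d_s|\big\rfloor,\ \big\lfloor4\psi_s(x)/|\alpha_s|\big\rfloor\Big).
$$

Here $\alpha_s\le-d/2$. Only small periods vary in $\mathcal R$, and they satisfy $|\alpha_t|\le3d/2\le3|\alpha_s|$. Together with (4.4), this shows that there are $O(n\Gamma^3)$ groups.

Let $x<y$ belong to one group. Put $\lambda=\lambda^-(x)$, $\mu=\lambda^-(y)$, and

$$
u=\phi_s(y)-\phi_s(x),\quad D=\psi_s(y)-\psi_s(x),\quad \Delta=\Lambda_s(y)-\Lambda_s(x),\quad Q=(\mu-\lambda)|\alpha_s|.
$$

The vectors

$$
z=(x_1,\dots,x_s,y_{s+1},\dots,y_j),\qquad z'=(y_1,\dots,y_{s-1},0,x_{s+1},\dots,x_j)
$$

have weights $\gamma$ and $\gamma-1$. Hence $G_\lambda(z)\le G_\lambda(x)$ and $G_\mu(z')\le G_\mu(y)$.

From period $s$ on, the cumulative deviations of $z$ are those of $y$ shifted by $-u$. Those of $z'$ are those of $x$ shifted by $u-d_s$. By convexity,

$$
F(z)+F(z')-F(x)-F(y)\ge-u\Delta-d_s\Lambda_s(x).
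$$

Adding the two inequalities on $G$ gives

$$
u\Delta+(\mu-\lambda)D\ \ge\ -d_s\Lambda_s(x)-\mu\alpha_s\ =\ Q-w(x).
$$

Now $d_s\Delta=Q+w(y)-w(x)$, $|u|\le|d_s|/4$ and $|D|\le|\alpha_s|/4$. The left-hand side is therefore at most $(Q+w(x)+w(y))/4+Q/4$. It follows that $2Q\le5w(x)+w(y)$, and so

$$
0<d\lambda^-(y)-d\lambda^-(x)\le6\max\{w(x),w(y)\}. \tag{4.5}
$$

*Step 4: counting a group.* By (4.5), at most one vector of a group has $w(x)=0$. For each integer $k$, the intervals $A(x)$ of the group with $2^k\le w(x)<2^{k+1}$ lie in a segment of length $14\cdot2^k$. By Step 2, there are at most $14(2n\Gamma+2)$ of them.

Each $w(x)$ has $O(L)$ bits, so only $O(L)$ values of $k$ occur. A group thus has $O(n\Gamma L)$ elements, and $|\mathcal R|=O(n^2\Gamma^4L)$. □

Together with Lemma 3.2, this proves parts 1 and 2, and completes the proof of Theorem 2.1.

## 5. Extensions

### 5.1. Fractional budgets

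Let $\Gamma<n$ be fractional. A vertex of the budgeted polytope has at most one fractional coordinate, equal to $\pm(\Gamma-\lfloor\Gamma\rfloor)$. As in [1], we enumerate its position $t$ and its sign.

Fixing $\eta_t$ translates the functions $f_t,\dots,f_n$. We then remove period $t$ by adding its translated cost to $f_{t-1}$, or to the constant term if $t=1$. This preserves both monotonicity conditions, does not increase $\rho$ or $\sigma$, and at most doubles $\kappa$. Hence (**AP**) reduces to $O(n)$ instances with budget $\lfloor\Gamma\rfloor$, each covered by Theorem 2.1 or trivial.

### 5.2. The robust problem

Let $\mathcal Z$ be a polyhedron given by rational inequalities. As in [1], let each $f_i(\phi,z)$ be the maximum of two functions that are affine in $(\phi,z)$. Consider

$$
(\mathbf P)\qquad\min\Big\{c^Tz\;:\;z\in\mathcal Z,\ \ \sum_{i=1}^nf_i\Big(\sum_{t\le i}\hat\xi_t\eta_t,\;z\Big)\le h^Tz\ \text{ whenever }\|\eta\|_\infty\le1,\ \|\eta\|_1\le\Gamma\Big\}.
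$$

The slopes in $\phi$ do not depend on $z$. Neither do $\rho$, $\kappa$, $\sigma$ or the monotonicity conditions.

**COROLLARY 5.1.** *Problem* (**P**) *is solvable in polynomial time under the hypothesis of part 1 or part 2 of Theorem 2.1. In general, it is solvable in time polynomial in the encoding length and $\min\{\rho\kappa,\sigma\}$.*

*Proof.* The feasible set is a polyhedron. Besides those of $\mathcal Z$, its inequalities are obtained by choosing a vertex $\eta$ and one affine piece in each period, so they have polynomial encoding length. Given $z$, we solve (**AP**) and select the pieces that are active in the worst scenario. This proves that the robust constraint holds or returns a violated inequality. For polyhedra with a known bound on the encoding length of their inequalities, linear optimization reduces in polynomial time to separation [5]. □

This applies to the robust lot-sizing problem of [1] under any of these conditions.

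### 5.3. Routes with time windows

Consider a fixed route, or a fixed job sequence, with release times $r_i$, due dates $\delta_i$ and penalties $w_i\ge0$. Service starts at

$$
y_1=r_1,\qquad y_i=\max\{r_i,\ y_{i-1}+\bar\xi_i+\hat\xi_i\eta_i\}\quad(i\ge2).
$$

The adversary maximizes $\sum_iw_i\max\{0,y_i-\delta_i\}$ over the budgeted polytope. The algorithm of [1, Lemma 5.3] for this problem is pseudo-polynomial.

**COROLLARY 5.2.** *For an integer budget, the worst-case weighted tardiness can be computed in polynomial time, for arbitrary rational deviations and nonnegative penalties.*

*Proof.* The objective is convex and nondecreasing in $\eta$, so some binary vector is optimal. We use the block decomposition of [1].

Let $B(k,m,\gamma)$ be the worst penalty of customers $k,\dots,m$ when $k$ is served at time $r_k$, nobody waits afterwards, and at most $\gamma$ travel times deviate. Up to a constant, this is an instance of (**AP**) with nondecreasing functions. By Theorem 2.1, all these values can be computed in polynomial time.

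For a fixed scenario, cutting the route into such blocks never overestimates any $y_i$. It is exact when the blocks start at the customers with $y_k=r_k$. Different blocks involve different travel times. The optimal value is therefore $\beta(n,\Gamma)$, where $\beta(0,\gamma)=0$ and

$$
\beta(m,\gamma)=\max_{1\le k\le m,\ 0\le\gamma'\le\gamma}\big\{\beta(k-1,\gamma-\gamma')+B(k,m,\gamma')\big\}.
$$

This recursion takes $O(n^2\Gamma^2)$ further operations. □
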